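\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Parallel Trends and Valuable Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Difference-in-differences relies on parallel trends, which can fail when agents learn from their own outcomes before choosing treatment. Marx, Tamer, and Tang determined exactly when it survives in a model of learning about a binary untreated outcome. This paper gives a simpler proof of their characterization. Once treatment is centered at its mean given initial information, its product with the untreated trend is nonnegative for every agent, and parallel trends says that this product has mean zero. Necessity and sufficiency follow together, and the same identity gives the bias of difference-in-differences.
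\end{abstract}

\section{Introduction}

Difference-in-differences (DiD) uses the change in outcomes among untreated units to stand in for the change that treated units would have experienced without treatment. The substitution is valid under parallel trends. When units choose their own treatment, however, parallel trends limits what they can know and act upon. \citet{mtt}, henceforth MTT, work out these limits in a series of dynamic choice models.

MTT state their characterizations as numbered examples and label none of them a theorem. We take their main result to be Example 4, on learning about the control arm. It is their necessary and sufficient condition for parallel trends in the learning model, it has the longest proof in their paper, and it motivates their bounds on treatment effects.\footnote{All references to numbered items of MTT are to the arXiv version of August 2023.} It says that parallel trends holds in just two situations. Either almost no agent's choice responds to the past outcome, or the untreated outcomes of those who respond are constant over time and the mean trend is zero.

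In this paper, we derive the result from a single identity. Let $\Delta$ be the change in the untreated outcome, and let $R$ be treatment minus its expectation given the agent's initial information. In the learning model,
\[
    \Cov(\text{treatment},\Delta)=E[R\Delta]=E\,|R\Delta|.
\]
Parallel trends means that the left side is zero. The right side is zero exactly when $\Delta=0$ almost surely among agents with $R\neq0$, and these are the agents who respond to the past outcome.

The only earlier proof we know is that of MTT. It divides the population into four groups, writes the mean trends of the treated and the untreated as two mixtures, determines the value they would have to share, and then distinguishes cases by which groups have positive mass. Centering the treatment makes these steps unnecessary. We keep one idea from their proof: a binary outcome cannot fall from zero or rise from one.

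The other ingredients also have precedents. The nearest is \citet{gsw}, who express parallel trends as a single moment condition (their Lemma G.1) and prove their Theorem 3.1 by reaching an integrand with one sign and mean zero. That theorem concerns parallel trends for \emph{every} selection rule in a class, so they can choose a rule that produces the sign. Here the rule is fixed by the agent's optimization, and the sign has to come from the centering. Centering a regressor at its conditional mean is the familiar partialling-out step of \citet{robinson}; \citet{abadie} weights outcome changes by a rescaled treatment residual in DiD.

Our argument also relates to work on selection on lagged outcomes, which goes back to \citet{ashenfelter}. \citet{dingli} order the DiD and lagged-outcome estimands when the mean trend decreases in the lagged outcome and the groups' lagged outcomes are stochastically ordered. They point out that the first requirement is automatic for binary outcomes. The sign of our covariance reflects the same mean reversion, whereas the result of MTT concerns the case of equality. More recently, \citet{mtt2} study parallel trends under Gaussian learning, and \citet{zhang} develops identification under selection on both lagged outcomes and latent heterogeneity. Those papers treat different models, and we use none of their results.

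Section \ref{sec:model} fixes notation. Section \ref{sec:setup} restates parallel trends in terms of the treatment residual. Section \ref{sec:choices} presents the theorem, followed by the remaining numbered examples of MTT. Section \ref{sec:bound} computes the bias of DiD, and Section \ref{sec:conclusion} concludes. Proofs are in Appendix \ref{apx:proofs}; the first two make up the entire proof of the theorem.

\section{Model}
\label{sec:model}

We use the framework of MTT. There are two periods $t\in\{0,1\}$. A randomly drawn agent has treatments $D_t\in\{0,1\}$, integrable potential outcomes $Y_t(0)$ and $Y_t(1)$, and realized outcomes $Y_t=Y_t(D_t)$. The untreated trend is
\[
    \Delta\equiv Y_1(0)-Y_0(0).
\]
Relations between random variables are understood to hold almost surely.

\bigskip
\noindent\textbf{Parallel Trends (PT).} \textit{$E[\Delta\mid D_0=d_0,D_1=d_1]$ takes the same value for all sequences $(d_0,d_1)$ of positive probability.}
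\bigskip

Let $U_0$ denote what the agent knows at the start of period 0. In their learning models, MTT require that this information not predict the trend (their equation (11)).

\begin{assumption}[Initially Unpredictable Trend]
\label{assn:trend}
$E[\Delta\mid U_0]=\tau$ for a constant $\tau$.
\end{assumption}

\section{Setup and a Simple Example}
\label{sec:setup}

Define the treatment residual
\[
    R\equiv D_1-E[D_1\mid U_0].
\]
This is the part of the period 1 choice that the agent could not have forecast. With a pre-treatment period, it is the only part that matters for parallel trends, however the choice is made.

\begin{observation}
\label{obs:cov}
Let $D_0=0$ and let Assumption \ref{assn:trend} hold. Then $\Cov(D_1,\Delta)=E[R\Delta]$, and (PT) is equivalent to $E[R\Delta]=0$.
\end{observation}

The first example of MTT shows how we will use this.

\begin{example}[Selection on the Past Outcome]
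\label{ex:past}
Let outcomes be binary, $D_0=0$, $D_1=1-Y_0(0)$, and $p\equiv E[Y_0(0)]\in(0,1)$. Take $U_0$ constant, so that Assumption \ref{assn:trend} is automatic and $R=p-Y_0(0)$. Then $R\Delta$ equals $p$ if the untreated outcome rises, $1-p$ if it falls, and $0$ if it is unchanged. By Observation \ref{obs:cov}, (PT) is equivalent to $Y_1(0)=Y_0(0)$.
\end{example}

In the learning model the residual has the same form, except that $p$ depends on $U_0$ and the residual is zero for agents who ignore the past outcome.

\section{Parallel Trends under Dynamic Choice}
\label{sec:choices}

The choice model of MTT is as follows.

\bigskip
\noindent\textbf{Dynamic Utility Maximization (DUM).} \textit{The agent maximizes the expected value of}
\[
    Y_0(d_0)-K_0(d_0)+\beta\,\{Y_1(d_1)-K_1(d_0,d_1)\},
\]
\textit{knowing $U_0$ when choosing $d_0$ and $(U_0,Y_0(d_0))$ when choosing $d_1$. The costs $K_t(\cdot)$ and the discount factor $\beta\in(0,1)$ are functions of $U_0$. Ties are resolved in favor of treatment.}
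\bigskip

Thus $D_0$ is a function of $U_0$, and $D_1=D_1(D_0)$, where
\begin{equation}
\label{eq:rule}
    D_1(d_0)=\mathbf 1\big\{E[Y_1(1)-Y_1(0)\mid U_0,Y_0(d_0)]\geq K_1(d_0,1)-K_1(d_0,0)\big\}.
\end{equation}

\subsection{Learning about the Control Arm}

Suppose $Y_0(0)$ is binary, and define the following functions of $U_0$:
\begin{align*}
    p&\equiv E[Y_0(0)\mid U_0],\\
    m_y&\equiv E[Y_1(0)\mid U_0,Y_0(0)=y]\quad\text{for } y\in\{0,1\},\\
    c&\equiv E[Y_1(1)\mid U_0]-K_1(0,1)+K_1(0,0).
\end{align*}
Here $m_y$ is the expected return to staying untreated after seeing $y$, and $c$ is the expected return to treatment net of its extra cost. Where $p\in\{0,1\}$ there is nothing to learn, and we follow MTT in setting $m_0=m_1=E[Y_1(0)\mid U_0]$.\footnote{MTT adopt this convention in a footnote to their proof, and the result needs it. Suppose $Y_0(0)=0$ and $Y_1(0)$ is a fair coin independent of $U_0$. Then $D_1$ is a function of $U_0$ and (PT) holds with $\tau=1/2$. Giving the undefined $m_1$ the value $1$ would nonetheless count agents with $c=3/4$ as valuable learners.} Their set of \emph{valuable learners} and its indicator are
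\[
    \Omega_{vl}\equiv\{m_0\leq c<m_1\},\qquad L\equiv\mathbf 1_{\Omega_{vl}}.
\]
By construction, $L$ is a function of $U_0$, and $0<p<1$ on $\Omega_{vl}$.

\begin{theorem}[MTT, Example 4]
\label{thm:main}
Let (DUM) and Assumption \ref{assn:trend} hold, with $D_0=0$, $Y_0(0)\in\{0,1\}$, and $Y_1(0)\in[0,1]$. Suppose that:
\begin{enumerate}
    \item[(i)] the past untreated outcome does not predict the treated outcome:
    \[E[Y_1(1)\mid U_0,Y_0(0)]=E[Y_1(1)\mid U_0];\]
    \item[(ii)] a past success is weakly good news about the untreated outcome:
    \[m_0\leq E[Y_1(0)\mid U_0]\leq m_1.\]
\end{enumerate}
Then the following are equivalent:
\begin{enumerate}
    \item[(a)] (PT) holds.
    \item[(b)] $Y_1(0)=Y_0(0)$ almost surely on $\Omega_{vl}$.
    \item[(c)] Either $P(\Omega_{vl})=0$, or $P(Y_1(0)=Y_0(0)\mid\Omega_{vl})=1$ and $\tau=0$.
\end{enumerate}
\end{theorem}

The statement in MTT is the equivalence of (a) and (c) when all potential outcomes are binary. Allowing $Y_1(0)\in[0,1]$ and arbitrary integrable treated outcomes costs nothing. Statement (b) merges their two alternatives and shows that $\tau=0$ is a consequence, which need not be checked separately.

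To see why the theorem holds, consider a valuable learner who observes a failure. She takes treatment, so $R>0$, and her untreated outcome cannot fall. After a success she declines treatment, so $R<0$, and her untreated outcome cannot rise. Every other agent has $R=0$. No one contributes negatively to $E[R\Delta]$, so nothing can offset a positive contribution.

It matters which variable is centered. The same covariance equals $E[D_1(\Delta-\tau)]$, but that integrand can take both signs and involves the unknown $\tau$. Centering $D_1$ given $U_0$ removes $\tau$ and the unresponsive agents at once.

\subsection{Learning about the Treatment Arm}

This subsection and the next cover the other numbered examples of MTT; neither is needed for Theorem \ref{thm:main}. Their two positive results rest on iterated expectations. Our proof is theirs, applied to the whole treatment sequence at once.

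\begin{proposition}[MTT, Examples 2 and 3]
\label{prop:positive}
Let (DUM) and Assumption \ref{assn:trend} hold, and suppose that
\begin{equation}
\label{eq:nolearn}
    E[Y_1(d_1)\mid U_0,Y_0(d_0)]=E[Y_1(d_1)\mid U_0]
\end{equation}
for all $(d_0,d_1)\neq(1,1)$. Then (PT) holds if either (a) equation \eqref{eq:nolearn} also holds at $(1,1)$, or (b) $E[Y_0(0)\mid U_0,Y_0(1)]=E[Y_0(0)\mid U_0]$.
\end{proposition}

\subsection{Roy Selection}

In the two Roy models of MTT, agents see potential outcomes before choosing, and Assumption \ref{assn:trend} is dropped. Write $G_t\equiv Y_t(1)-Y_t(0)$. With reversible treatment, their model has
\begin{equation}
\label{eq:roy}
    D_t=\mathbf 1\{G_t\geq0\},\qquad P(D_t=1)\in(0,1)\quad\text{for } t\in\{0,1\}.
\end{equation}
With irreversible treatment and perfect foresight, it has
\begin{equation}
\label{eq:roy-irr}
\begin{gathered}
    D_0=\mathbf 1\{G_0+\beta\min(G_1,0)\geq0\},\qquad D_1=\max\big(D_0,\mathbf 1\{G_1\geq0\}\big),\\
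    P(D_0=D_1=0)>0,\qquad P(D_0<D_1)>0.
\end{gathered}
\end{equation}
MTT analyze these separately, by finding groups whose trends have opposite signs. Applying that idea to two possibly overlapping events handles both models together.

\begin{proposition}[MTT, Examples 5 and 6]
\label{prop:roy}
Let potential outcomes be binary, and let \eqref{eq:roy} or \eqref{eq:roy-irr} hold. Then (PT) holds if and only if $E[\Delta]=0$ and $Y_0(0)=Y_1(0)=1$ almost surely on $\{D_0D_1=0\}$.
\end{proposition}

\section{A Bound without Parallel Trends}
\label{sec:bound}

We return to the model of Theorem \ref{thm:main}. Because the proof evaluates the covariance, it also measures the error in DiD when parallel trends fails. Suppose $\pi\equiv P(D_1=1)\in(0,1)$, and let
\begin{align*}
    \mathrm{DiD}&\equiv E[Y_1-Y_0\mid D_1=1]-E[Y_1-Y_0\mid D_1=0],\\
    \mathrm{ATT}&\equiv E[Y_1(1)-Y_1(0)\mid D_1=1].
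\end{align*}

\begin{corollary}
\label{cor:bias}
Under the hypotheses of Theorem \ref{thm:main},
\[
    \mathrm{DiD}-\mathrm{ATT}=\frac{E\big[L\,p(1-p)\,(1-m_1+m_0)\big]}{\pi(1-\pi)}\;\geq\;0.
\]
\end{corollary}

MTT obtain the bound $\mathrm{ATT}\leq\mathrm{DiD}$ by assuming that the treated have the weakly larger mean untreated trend (their Assumption 5b). They motivate the assumption by verifying it conditional on the initial information of a valuable learner. Corollary \ref{cor:bias} shows that it holds in the whole population under the hypotheses of their Example 4 alone. The corollary does not address their lower bound, which uses a separate assumption on levels.

\section{Conclusion}
\label{sec:conclusion}

In the learning model of MTT, the unforeseen part of an agent's treatment never has the opposite sign to the change in her untreated outcome. Parallel trends asks that the product of the two average to zero, and so forces the product to vanish. This accounts for both alternatives in their characterization and for the direction of the bias when neither holds.

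\appendix

\section{Proofs}
\label{apx:proofs}

\begin{proof}[Proof of Observation \ref{obs:cov}]
Let $\pi=E[D_1]$. Conditioning on $U_0$ gives $E\big[E[D_1\mid U_0]\,\Delta\big]=\pi\tau=E[D_1]E[\Delta]$, so
\begin{equation}
\label{eq:cov}
    E[R\Delta]=\Cov(D_1,\Delta)=\pi(1-\pi)\big(E[\Delta\mid D_1=1]-E[\Delta\mid D_1=0]\big).
\end{equation}
This vanishes exactly when (PT) holds. (If $\pi\in\{0,1\}$, the covariance is zero and (PT) is trivially true.)
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:rule} and (i), an agent who sees $Y_0(0)=y$ takes treatment if and only if $m_y\leq c$. Since $m_0\leq m_1$, this says that $D_1=\mathbf 1\{m_0\leq c\}-L\,Y_0(0)$. Subtracting the mean given $U_0$ leaves $R=L\,(p-Y_0(0))$. Hence
\begin{equation}
\label{eq:key}
    R\Delta=L\,\big(p-Y_0(0)\big)\big(Y_1(0)-Y_0(0)\big)\geq0,
\end{equation}
because $p$ and $Y_1(0)$ lie in $[0,1]$ and $Y_0(0)$ is an endpoint of that interval. By Observation \ref{obs:cov}, (PT) therefore holds if and only if $R\Delta=0$ almost surely. This is (b), since $0<p<1$ on $\Omega_{vl}$ makes $p-Y_0(0)$ nonzero there.

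Finally, (b) gives $\tau P(\Omega_{vl})=E[L\Delta]=0$ by Assumption \ref{assn:trend}, and hence (c). Each alternative in (c) plainly implies (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:positive}]
Let $Z=U_0$ in case (a) and $Z=(U_0,Y_0(1))$ in case (b). By (DUM) and \eqref{eq:nolearn}, $D_0$ and $D_1(0)$ are functions of $U_0$, and $D_1(1)$ is a function of $Z$. So $(D_0,D_1)$ is a function of $Z$. Moreover $E[\Delta\mid Z]=E[\Delta\mid U_0]=\tau$; in case (b) the first equality uses \eqref{eq:nolearn} at $(d_0,d_1)=(1,0)$ and the condition on $Y_0(0)$. Iterated expectations give $E[\Delta\mid D_0,D_1]=\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:roy}]
Let $B=\{D_1=0\}$. Let $A=\{D_0=0\}$ under \eqref{eq:roy}, and $A=\{D_0<D_1\}$ under \eqref{eq:roy-irr}. In both models, $A$ and $B$ have positive probability and $A\cup B=\{D_0D_1=0\}$. Also $G_1<0$ on $B$ and $G_0<0$ on $A$; under \eqref{eq:roy-irr}, the latter holds because $G_1\geq0$ on $A$. As outcomes are binary, we have $Y_0(0)=1$ and $\Delta\leq0$ on $A$, while $Y_1(0)=1$ and $\Delta\geq0$ on $B$.

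Both events are determined by $(D_0,D_1)$, so (PT) implies
\[
    0\geq E[\Delta\mid A]=E[\Delta]=E[\Delta\mid B]\geq0.
\]
Thus $E[\Delta]=0$, and $\Delta=0$ on $A\cup B$, where both untreated outcomes must then equal one. Conversely, the stated conditions give $E[\Delta\,\mathbf 1\{D_0=d_0,D_1=d_1\}]=0$ for the three sequences other than $(1,1)$. Since $E[\Delta]=0$, the same holds for $(1,1)$, and (PT) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bias}]
Since $Y_1-Y_0=\Delta+D_1(Y_1(1)-Y_1(0))$, equation \eqref{eq:cov} gives
\[
    \pi(1-\pi)\,(\mathrm{DiD}-\mathrm{ATT})=E[R\Delta].
\]
By \eqref{eq:key}, this is nonnegative. Averaging \eqref{eq:key} over the two values of $Y_0(0)$ gives
\[
    E[R\Delta\mid U_0]=L\,\big\{(1-p)\,p\,m_0+p\,(1-p)(1-m_1)\big\},
\]
and taking expectations yields the formula.
\end{proof}

\begin{thebibliography}{9}
\small

\bibitem[Abadie(2005)]{abadie}
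Abadie, A. (2005): ``Semiparametric Difference-in-Differences Estimators,'' \emph{Review of Economic Studies}, 72, 1--19.

\bibitem[Ashenfelter(1978)]{ashenfelter}
Ashenfelter, O. (1978): ``Estimating the Effect of Training Programs on Earnings,'' \emph{Review of Economics and Statistics}, 60, 47--57.

\bibitem[Ding and Li(2019)]{dingli}
Ding, P., and F. Li (2019): ``A Bracketing Relationship between Difference-in-Differences and Lagged-Dependent-Variable Adjustment,'' \emph{Political Analysis}, 27, 605--615.

\bibitem[Ghanem, Sant'Anna, and W\"uthrich(2026)]{gsw}
Ghanem, D., P. H. C. Sant'Anna, and K. W\"uthrich (2026): ``Selection and Parallel Trends,'' arXiv:2203.09001, version of July 2026 (first version March 2022).

\bibitem[Marx, Tamer, and Tang(2024)]{mtt}
Marx, P., E. Tamer, and X. Tang (2024): ``Parallel Trends and Dynamic Choices,'' \emph{Journal of Political Economy Microeconomics}, 2(1); arXiv:2207.06564.

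\bibitem[Marx, Tamer, and Tang(2026)]{mtt2}
Marx, P., E. Tamer, and X. Tang (2026): ``Heterogeneous Treatment Effects via Dynamic Panel Data Methods,'' arXiv:2410.19060, version of November 2026.

\bibitem[Robinson(1988)]{robinson}
Robinson, P. M. (1988): ``Root-$N$-Consistent Semiparametric Regression,'' \emph{Econometrica}, 56, 931--954.

\bibitem[Zhang(2026)]{zhang}
Zhang, W. (2026): ``Causal Inference under Dynamic Selection and Latent Heterogeneity,'' arXiv:2609.17170.

\end{thebibliography}

\end{document}
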